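# Typical Noise-Robust Languages Are Compositional With Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a signaling game over a noisy channel, compositional languages are known to be the exact minimizers of the loss. We ask what a typical language looks like when its loss is only better than chance by a fixed margin. We prove that, when there are many features, almost every such language follows a single compositional grammar, with exceptions occurring at an explicit rate. This holds uniformly over all noise levels, however small. With $q\ge3$ symbols and a small margin, only some of the features have a rule, and each rule is correct a fraction $(q-1)/q$ of the time. We also count these languages to second order and compute their compositionality metrics.

## 1 Introduction

In a signaling game, a sender describes an object by a message and a receiver tries to recover the object's features. Kuciński et al. (2021) placed a noisy channel between the agents and proved that, among one-to-one languages, the loss is minimized exactly by the compositional ones. As a baseline, they also computed the average topographic similarity of a random one-to-one language. These results describe the two ends of a scale, and learned languages usually lie in between. This suggests a question: *what does a language look like if all we know is that its loss is better than chance by a given margin?*

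Such a language need not be compositional. If features are encoded as sums of two adjacent symbols, the language tolerates weak noise well, although single symbols say almost nothing about the object.

In this paper, we show that such examples are rare. Almost every language that meets a given loss threshold is compositional with exceptions. We determine how many features have a rule and how often each rule is broken. Neither quantity depends on the noise level. For alphabets of three or more symbols, a stricter threshold first increases the number of rules, and only later their reliability.

We obtain this from a count of the languages that meet the threshold. With $K$ features and $N$ objects, the logarithm of their proportion has order $KN$, and we find it up to $o(N)$. This precision lets the structural result reach arbitrarily weak noise.

## 2 Related work

Noise was proposed as a cause of compositionality by Nowak and Krakauer (1999). Our model is that of Kuciński et al. (2021), whose theorem concerns exact minimizers. Ren et al. (2020) count the exactly compositional and the holistic languages. Partial compositionality is usually studied by simulation, using metrics such as topographic similarity (Brighton and Kirby, 2006) and positional disentanglement (Chaabouni et al., 2020). De Ponte et al. (2026) study exceptions caused by unequal frequencies of meanings. Here all meanings are equally frequent.

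Choosing a one-to-one language is an index assignment problem. Ben-David and Malah (2005) bound the distortion of index assignments, and Barvinok and Stephen (2003) estimate the fraction of good permutations in general quadratic assignment problems. The closest idea to ours is due to Tlusty (2008). He uses linear stability and a Potts-like mean-field approximation to argue that stochastic codes emerge at a phase transition, along the smoothest modes of the channel. We know of no earlier sharp count or structure theorem for one-to-one codes of a given distortion.

Our proof treats each feature as a Potts configuration on the set of messages. Basak and Mukherjee (2017), building on Chatterjee and Dembo (2016), determine the free energy of such a model up to $o(N)$, and we borrow their use of a net on the large eigenspaces. We need error $o(N/K)$, and our $K$ configurations must together form a bijection. The second-order term has the form familiar from the expansion of Plefka (1982). To control it we use a Gaussian decomposition in the manner of Bauerschmidt and Bodineau (2019). Lemma 7 is a variant of the theorem of Friedgut, Kalai and Naor (2002); see also Jendrej et al. (2015).

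## 3 Typical languages over a noisy channel

Section 3.1 defines the score of a language. Section 3.2 counts the languages with a given score, Section 3.3 describes their structure, and Section 3.4 evaluates their metrics. All proofs are in the appendices.

### 3.1 Language, loss and score

Fix $q\ge2$ and put $\kappa=1-1/q$. Objects and messages are both elements of $\Omega=[q]^K$, and $N=q^K$. A *language* is a bijection $\ell$ from objects to messages, with decoder $g=(g_1,\dots,g_K)=\ell^{-1}$. It is *compositional* if it preserves the Hamming distance $d_H$. Equivalently, each $g_i$ reads its own position of the message and relabels the symbol found there.

The channel changes each symbol independently with probability $\epsilon\in(0,\kappa)$, to a uniformly chosen different symbol. Let $X$ be a uniform message and $X'$ its corrupted version. The loss is the expected number of wrong features,
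$$J_\epsilon(\ell)=\mathbb E\,d_H(g(X),g(X')).$$
Its minimum is $\epsilon K$, attained exactly by the compositional languages (Kuciński et al., 2021, Theorem 2). Let $\bar J_\epsilon$ be its average over all languages. The *score* of $\ell$ is
$$S_\epsilon(\ell)=\frac{\bar J_\epsilon-J_\epsilon(\ell)}{\bar J_\epsilon-\epsilon K}.$$
Thus chance has score $0$ and compositional languages have score $1$.

The score extends continuously to $\epsilon\in[0,\kappa]$. At $\epsilon=0$ it takes only single-symbol errors into account. At $\epsilon=\kappa$ it is the Pearson correlation between feature distances and message distances over pairs of distinct objects, which is a version of topographic similarity (Appendix A.1).

As an example, identify $[q]$ with $\mathbb Z_q$ and let $g_1(x)=x_1$ and $g_i(x)=x_{i-1}+x_i$ for $i\ge2$. This language has score $1-\epsilon/\kappa+o(1)$ as $K\to\infty$. Yet every feature except the first is independent of each single symbol.

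### 3.2 The number of languages with a given score

Fix a threshold $t\in(0,1)$ and define
$$w_q=\frac{q-2}{q-1},\qquad w=\max(\sqrt t,\,w_q),\qquad \theta=\frac t{w^2},\qquad \beta=\frac1w\log\frac{1+(q-1)w}{1-w}.$$
For $a\in[0,1]$, let $p_a=\big(\frac{1+(q-1)a}q,\frac{1-a}q,\dots,\frac{1-a}q\big)$. Let $D(a)$ be its relative entropy with respect to the uniform distribution, and let $v(a)=\operatorname{tr}\big[(\operatorname{diag}p_a-p_ap_a^{\top})^2\big]$. Finally, put
$$I(t)=\theta D(w),\qquad \bar v=\theta v(w)+(1-\theta)v(0),\qquad \chi=\frac{\epsilon K}{e^{\epsilon K}-1},$$
with $\chi=1$ at $\epsilon=0$.

**Theorem 1.** *Let $\ell$ be a uniformly random language. As $K\to\infty$, uniformly in $\epsilon\in[0,\kappa]$,*
$$\log\mathbb P\big(S_\epsilon(\ell)\ge t\big)=-KN\,I(t)+\frac{\beta^2\,\bar v\,\chi^2}{4(q-1)}\,N+o(N).$$

In particular, there are $(N!)^{1-I(t)/\log q+o(1)}$ languages with score at least $t$. The noise level enters only the second term, through the expected number $\epsilon K$ of corrupted symbols. For $q\ge3$ the rate is linear at first:
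$$I(t)=\frac{(q-1)^2\log(q-1)}{q(q-2)}\;t\qquad\text{for } t\le w_q^2 .$$

### 3.3 Compositionality with exceptions

Take a compositional decoder $g^0$ and a set $\mathcal R$ of features. Their *template* is the following random decoder $\tilde g$. For $i\in\mathcal R$, the value $\tilde g_i(x)$ is $g_i^0(x)$ with probability $w$ and is drawn uniformly otherwise. For $i\notin\mathcal R$, it is always drawn uniformly.

Feature $i$ of a language *follows the template within $\eta$* if, for every set $P$ of at most $K/3$ positions, the laws of $(g_i(X),X_P)$ and $(\tilde g_i(X),X_P)$ are within $\eta$ in total variation.

**Theorem 2.** *For every $\eta>0$ there are $c_0>0$ and $K_0$ such that the following holds for all $K\ge K_0$ and all $\epsilon\in[0,\kappa]$. All but a fraction $e^{-c_0N}$ of the languages with $S_\epsilon(\ell)\ge t$ have a template such that:*

1. *$\big||\mathcal R|-\theta K\big|\le\eta K$, and $\mathcal R$ contains all features if $t>w_q^2$;*
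2. *all but at most $\eta\min(K,1/\epsilon)$ features follow the template within $\eta$.*

Informally, a typical language reads each feature in $\mathcal R$ from one symbol, and looking at up to a third of the message does not help to predict the exceptions. For a fixed $\epsilon>0$ we can take $\eta<\epsilon$, and then *every* feature follows the template.

For $q=2$, all features have a rule, which is correct with frequency $(1+\sqrt t)/2$. For $q\ge3$ and $t<w_q^2$, the features split into two groups. A fraction $t/w_q^2$ have a rule that is correct with frequency $(q-1)/q$, whatever the value of $t$. The others have no rule.

Weak noise is the delicate case. If $\epsilon=O(1/K)$, encoding the features as sums of two symbols lowers the score by only $O(1/K)$. This shifts the leading term of Theorem 1 by $O(N)$. The second term has the same order, and so does the cost $\log(N^N/N!)$ of being one-to-one. The proof therefore determines both up to $o(N)$.

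### 3.4 Compositionality measures

We evaluate two further metrics used by Kuciński et al. (2021), on the set of all objects.

**Positional disentanglement.** For each position $j$, take the difference between the two largest mutual informations of $X_j$ with a feature. The average of these differences, divided by $\log q$, is $\mathrm{pos}$.

**Conflict count.** Match positions with features, and guess each feature optimally from its symbol. The total number of wrong guesses, minimized over matchings, is $\mathrm{conf}$.

**Corollary 3.** *Let $\ell$ be uniform among the languages with $S_\epsilon(\ell)\ge t$. In probability, uniformly in $\epsilon$,*
$$\sup_{\epsilon'\in[0,\kappa]}|S_{\epsilon'}(\ell)-t|\to0,\qquad \mathrm{pos}(\ell)\to\frac{I(t)}{\log q},\qquad\frac{\mathrm{conf}(\ell)}{KN}\to\kappa(1-\theta w).$$

So for a typical language, the loss at one noise level determines its score at every other level, its Pearson topographic similarity, and both metrics above. For example, if $q=4$ and $t\le4/9$, a fraction $9t/4$ of the features have a rule, each rule is correct three times out of four, and $\mathrm{pos}\approx0.89\,t$.

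## 4 Limitations of the method

**Number of features.** The results hold for fixed $q$ and large $K$. They do not cover experiments with two features.

**Communication protocol.** We consider one-to-one languages with no spare symbols, and a loss that is linear in the number of wrong features. The optimality theorem of Kuciński et al. allows any increasing penalty.

**Training.** "Typical" refers to the uniform distribution on the languages that meet the threshold. A learning algorithm may favor atypical ones.

**Metrics.** Our topographic similarity uses Pearson correlation and Hamming distance. We make no claim about the Spearman or Levenshtein variants.

## 5 Conclusions

Noise favors compositionality at every fixed margin above chance, and not only at the optimum. Almost every language that achieves such a margin follows one compositional grammar with exceptions. The number of rules, their reliability, and the number of such languages are given by explicit formulas.

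## References

- A. Barvinok, T. Stephen (2003). The distribution of values in the quadratic assignment problem. *Math. Oper. Res.* 28.
- A. Basak, S. Mukherjee (2017). Universality of the mean-field for the Potts model. *Probab. Theory Related Fields* 168.
- R. Bauerschmidt, T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.
- G. Ben-David, D. Malah (2005). Bounds on the performance of vector-quantizers under channel errors. *IEEE Trans. Inform. Theory* 51.
- H. Brascamp, E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- L. Brégman (1973). Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14.
- H. Brighton, S. Kirby (2006). Understanding linguistic evolution by visualizing the emergence of topographic mappings. *Artificial Life* 12.
- R. Chaabouni et al. (2020). Compositionality and generalization in emergent languages. arXiv:2004.09124.
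- S. Chatterjee, A. Dembo (2016). Nonlinear large deviations. *Adv. Math.* 299.
- M. Costeniuc, R. Ellis, H. Touchette (2005). Complete analysis of phase transitions and ensemble equivalence for the Curie–Weiss–Potts model. *J. Math. Phys.* 46.
- F. De Ponte, E. Gaines-White, C. Houghton, S. Bullock (2026). Evolving language compositionality in a frequency-structured meaning space. arXiv:2607.29642.
- G. Egorychev (1981). The solution of van der Waerden's problem for permanents. *Adv. Math.* 42.
- D. Falikman (1981). Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. *Mat. Zametki* 29.
- E. Friedgut, G. Kalai, A. Naor (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- J. Jendrej, K. Oleszkiewicz, J. Wojtaszczyk (2015). On some extensions of the FKN theorem. *Theory Comput.* 11.
- Ł. Kuciński, T. Korbak, P. Kołodziej, P. Miłoś (2021). Catalytic role of noise and necessity of inductive biases in the emergence of compositional communication. arXiv:2111.06464.
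- M. Nowak, D. Krakauer (1999). The evolution of language. *PNAS* 96.
- T. Plefka (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* 15.
- Y. Ren et al. (2020). Compositional languages emerge in a neural iterated learning model. arXiv:2002.01365.
- R. Sinkhorn (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.
- T. Tlusty (2008). A rate-distortion scenario for the emergence and evolution of noisy molecular codes. *Phys. Rev. Lett.* 100.

## A Preliminaries

Throughout, $q$ and $t$ are fixed, $K$ is large, and all estimates are uniform in $\epsilon$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(K^{-p})$ for every $p$. Entropy is denoted by $\mathsf H$. We put
$$\delta=K^{-1/4},\qquad r=\lceil K^{1/8}\rceil,\qquad\gamma=\max(\epsilon,1/K).$$
Note that $r\delta\to0$.

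### A.1 The score as a quadratic form

Let $\mathbf e_c\in\mathbb R^q$ be the $c$-th basis vector minus $(1/q,\dots,1/q)$. Then $\mathbf e_c\cdot\mathbf e_{c'}=\mathbf 1(c=c')-1/q$. Let $\mathcal H$ be the span of these vectors.

A *coloring* is a map $\sigma:\Omega\to[q]$, identified with the function $\sigma_x=\mathbf e_{\sigma(x)}$. We write $\langle\phi,\psi\rangle=\sum_x\phi_x\cdot\psi_x$, so that $\|\sigma\|^2=\kappa N$. Matrices indexed by $\Omega$ act coordinatewise on such functions.

Let $\Pi_d$ be the projection onto *level $d$*, the span of products of mean-zero functions of $d$ distinct positions. Its rank is $n_d=\binom Kd(q-1)^d$. Every combination of the $\Pi_d$ commutes with the isometries of $\Omega$, and so has constant diagonal. The channel acts on level $d$ as multiplication by $\rho^d$, where $\rho=1-\epsilon/\kappa$.

Put $u_1=0$ and $u_d=1+\rho+\dots+\rho^{d-2}$ for $d\ge2$. Let $\bar u=\sum_{d\ge1}n_du_d/(N-1)$, and define
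$$\alpha_0=0,\qquad\alpha_d=1-u_d/\bar u\quad(d\ge1),\qquad A=\sum_d\alpha_d\Pi_d,\qquad\mathcal E(\sigma)=\langle\sigma,A\sigma\rangle .$$
The matrix $A$ has zero trace, hence zero diagonal, and it has zero row sums. So $\mathcal E(g_i)$ has mean zero for a random language. Since $\Pi_0g_i=0$ and $\rho-\rho^d=\rho(1-\rho)u_d$,
$$J_\epsilon(\ell)=\kappa K-\frac1N\sum_{i,d}\rho^d\|\Pi_dg_i\|^2=\epsilon K+\rho(1-\rho)\bar u\Big(\kappa K-\frac1N\sum_i\mathcal E(g_i)\Big).$$
Consequently,
$$S_\epsilon(\ell)=\frac1{\kappa KN}\sum_{i=1}^K\mathcal E(g_i).\tag{1}$$
This formula also defines the score at the endpoints.

At $\epsilon=\kappa$, (1) is affine in $\sum_i\|\Pi_1g_i\|^2$. The kernel of $\Pi_1$ is $\frac qN(\kappa K-d_H(x,y))$, so (1) is affine in $\sum_{x,y}d_H(x,y)\,d_H(g(x),g(y))$. The Pearson correlation is also affine in this sum. Both have mean $0$ and equal $1$ on compositional languages, so they coincide.

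Call a level $d$ *central* if $|d-\kappa K|\le K^{3/4}$, and let $\Pi$ project onto the non-central levels. Hoeffding's inequality gives $\operatorname{rk}\Pi\le2Ne^{-2\sqrt K}$. Put $s=\sum_yA_{xy}^2$, which does not depend on $x$.

**Lemma 1.**

1. *$\alpha_1=1$, and $-2\le\alpha_d\le1-\gamma$ for $d\ne1$.*
2. *$Ks=\chi^2/(q-1)+o(1)$.*
3. *There is a combination $B$ of the central $\Pi_d$ with zero diagonal, $\|B\|=O(\delta)$ and $\|A-A\Pi-B\|=\mathrm{negl}$. For all $x$ and $j$,*
$$\sum_yB_{xy}^2=s+o(1/K),\qquad\sum_{y:\,y_j\ne x_j}B_{xy}^2=o(1/K).$$

*Proof.* The sequence $u_d$ is concave and nondecreasing, so $u_d\ge u_K(d-1)/(K-1)$ and $\bar u\ge u_K/3$. Also $\bar u\le\min(K,1/(1-\rho))\le1/\gamma$, and $u_d\ge1$ for $d\ge2$. This proves part 1.

For central $d$ we claim that
$$\alpha_d-\alpha_{d+1}=\frac{\rho^{d-1}}{\bar u}=\frac{\chi+o(1)}{\kappa K}.\tag{2}$$
It suffices to check this along sequences with $\epsilon K\to y\in[0,\infty]$. If $y<\infty$, then $\rho^{d-1}\to e^{-y}$ and $\bar u/(\kappa K)\to\int_0^1e^{-yz}dz$. If $y=\infty$, then $(1-\rho)\bar u\to1$ and $K(1-\rho)\rho^{d-1}\to0$. Both cases give (2).

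Let $d,d'$ be independent $\mathrm{Bin}(K,\kappa)$ variables. Then $s=\mathbb E\alpha_d^2=\frac12\mathbb E(\alpha_d-\alpha_{d'})^2$ and $\operatorname{Var}d=\kappa K/q$. So (2) gives part 2. Since $\mathbb E\alpha_d=0$, it also gives $\alpha_d=O(\delta)$ on central levels.

Let $B=(A-b_0\,\mathrm{Id})(\mathrm{Id}-\Pi)$, with $b_0$ chosen so that $\operatorname{tr}B=0$. Then $b_0$ and $\sum_y(A-B)_{xy}^2$ are negligible. It remains to prove the last estimate with $A$ in place of $B$.

Write $A=A_0\otimes U+A_1\otimes(\mathrm{Id}-U)$. Here $U$ averages over position $j$, and $A_0,A_1$ act on level $d$ of the other positions by $\alpha_d,\alpha_{d+1}$. For $d\sim\mathrm{Bin}(K-1,\kappa)$, (2) gives
$$\sum_{y:\,y_j\ne x_j}A_{xy}^2=\frac{q-1}{q^2}\,\mathbb E(\alpha_d-\alpha_{d+1})^2=O(K^{-2}).\qquad\square$$

By part 2, Theorem 1 is equivalent to $\log\mathbb P(S_\epsilon\ge t)=-\Lambda+o(N)$, where
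$$\Lambda=KN\Big(I(t)-\frac{\beta^2}4s\bar v\Big).$$

### A.2 The mean-field problem

Let $m\in\mathcal H$ be such that $p=m+(1/q,\dots,1/q)$ is a probability vector, and put
$$F(m)=\sum_cp_c\log(qp_c)-\frac\beta2|m|^2.$$

**Lemma 2.** *The set $\mathcal Z$ of minimizers of $F$ consists of $w\mathbf e_1,\dots,w\mathbf e_q$, together with $0$ exactly when $w=w_q$.*

For $q\ge3$ this is Theorem 3.1 of Costeniuc et al. (2005), parametrized by $w$ instead of $\beta$. For $q=2$ it holds because $D(a)=\sum_{n\ge1}a^{2n}/(2n(2n-1))$ is strictly convex in $a^2$ and $D'(w)=\beta\kappa w$.

Let $F^*=\min F$. If $\theta<1$ then $F^*=0$. Hence, in all cases,
$$I(t)=\frac\beta2\kappa t+F^*.\tag{3}$$

For $\phi\in\mathcal H$, let $\nu_\phi(c)\propto e^{\beta\phi\cdot\mathbf e_c}$ be a distribution on $[q]$. Let $m(\phi)$ and $V(\phi)$ be the mean and covariance of $\mathbf e_c$ under it. Define
$$G(\phi)=\frac\beta2|\phi|^2-\log\Big(\frac1q\sum_ce^{\beta\phi\cdot\mathbf e_c}\Big)-F^*=\frac\beta2|\phi-m(\phi)|^2+F(m(\phi))-F^*.$$
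The choice of $\beta$ gives $m(\phi)=\phi$ on $\mathcal Z$. Thus $G\ge\frac\beta2|\phi-m(\phi)|^2$, the zero set of $G$ is $\mathcal Z$, and $G$ grows quadratically.

By compactness, every continuous $f$ of at most quadratic growth that vanishes on $\mathcal Z$ satisfies
$$f\le\zeta+C_{f,\zeta}\,G\qquad\text{for every }\zeta>0.\tag{4}$$

### A.3 The second-order term

**Lemma 3.** *Let $\nu$ be a product measure on colorings. Put*
$$\xi=\sigma-\mathbb E_\nu\sigma,\quad V_x=\operatorname{Cov}_\nu(\sigma_x),\quad Q=\tfrac12\langle\xi,B\xi\rangle,\quad\Sigma=\sum_{x,y}B_{xy}^2\operatorname{tr}(V_xV_y),$$
*and let $\mu\propto e^{zQ}\nu$. Uniformly in $\nu$ and in bounded $z$,*
$$\operatorname{Cov}_\mu(\xi)\preceq2\,\mathrm{Id},\qquad\mathbb E_\mu Q=\frac z2\Sigma+o(N/K),\qquad\log\mathbb E_\nu e^{zQ}=\frac{z^2}4\Sigma+o(N/K).$$
*If $B\,\mathbb E_\mu\xi=0$, then also $|\mathbb E_\mu\xi_x|=O(1/K)$ for all $x$.*

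*Proof.* Choose $\delta'\ge\|zB\|$ of order $\delta$, and put $M=zB+2\delta'\mathrm{Id}$. Draw $\sigma$ from $\mu$ and let $Z=M\xi+M^{1/2}W$, where $W$ is an independent standard Gaussian vector. The joint density of $(\sigma,Z)$ is proportional to
$$\nu(\sigma)\exp\big(\langle Z,\xi\rangle-\delta'\|\xi\|^2-\tfrac12\langle Z,M^{-1}Z\rangle\big).$$
Given $Z$, the sites are independent, so $\operatorname{Cov}(\xi\mid Z)\preceq\mathrm{Id}$. Therefore $Z\mapsto\mathbb E[\xi\mid Z]$ is $1$-Lipschitz, and the negative log-density of $Z$ has Hessian at least $(\frac1{3\delta'}-1)\mathrm{Id}$.

By the inequality of Brascamp and Lieb (1976), if this Hessian is at least $c\,\mathrm{Id}$, then $1$-Lipschitz functions of $Z$ have variance at most $1/c$. Hence, in operator norm,
$$\operatorname{Cov}_\mu(\xi)=\mathbb E\operatorname{Cov}(\xi\mid Z)+O(\delta)\preceq2\,\mathrm{Id}.\tag{5}$$
The same argument applies after tilting $\mu$ by any $e^{\langle\psi,\xi\rangle}$. Writing $\bar\xi=\mathbb E_\mu\xi$, we obtain $\log\mathbb E_\mu e^{\langle\psi,\xi-\bar\xi\rangle}\le\|\psi\|^2$. Put $h=B\xi$ and $\bar h=B\bar\xi$. The rows of $B$ have squared norm $O(1/K)$, so
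$$\mathbb E_\mu|h_x-\bar h_x|^p=O(K^{-p/2})\qquad(p=2,3).\tag{6}$$

Since $B$ has zero diagonal, the law of $\xi_x$ given the other sites is its law under $\nu$ tilted by $zh_x$. Thus
$$\mathbb E_\mu[\xi_x\mid\text{other sites}]=zV_xh_x+O\big(\min(|h_x|,|h_x|^2)\big).\tag{7}$$
When $\bar h=0$, (6) and (7) give the last assertion. In general they give
$$\|\bar\xi\|^2=O(\mathbb E_\mu\|h\|^2)=O(N/K+\delta^2\|\bar\xi\|^2).$$
So $\|\bar\xi\|^2=O(N/K)$ and $\|\bar h\|^2=o(N/K)$. Using (6), (7) and $\min(|h_x|^2,|h_x|^3)\le8|h_x-\bar h_x|^3+4|\bar h_x|^2$, we get
$$2\,\mathbb E_\mu Q=\sum_x\mathbb E_\mu[h_x\cdot\xi_x]=z\operatorname{tr}\big(BVB\operatorname{Cov}_\mu(\xi)\big)+o(N/K),$$
where $V$ is block diagonal with blocks $V_x$.

The matrix $BVB$ is positive semidefinite, with diagonal blocks of size $O(1/K)$. Moreover, $\operatorname{Cov}(\xi_x\mid Z)=V_x+O(|Z_x|+\delta)$ and $\mathbb E\|Z\|^2=O(\delta N)$. By (5), the trace equals $\operatorname{tr}(BVBV)+O(\sqrt\delta\,N/K)=\Sigma+o(N/K)$. This proves the formula for $\mathbb E_\mu Q$. Integrating it in $z$ gives the remaining formula. $\square$

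### A.4 Permanents

We use two standard consequences of classical permanent inequalities.

**Lemma 4.** *Let $M$ be an $n\times n$ matrix whose rows $M_x$ are probability vectors.*

1. *If the entries of $M_x$ are at most $1/k_x$ for integers $k_x\ge1$, then $\operatorname{per}M\le\prod_x(k_x!)^{1/k_x}/k_x$.*
2. *If $M$ is doubly stochastic, there is a random permutation $\pi$ with $\pi(x)\sim M_x$ for all $x$ and $\mathsf H(\pi)\ge\sum_x\mathsf H(M_x)-n$.*

*Proof.* By Brégman (1973), a $0/1$ matrix with row sums $k_x$ has permanent at most $\prod_x(k_x!)^{1/k_x}$. Each $M_x$ is a mixture of uniform distributions on $k_x$-element sets, so part 1 follows by multilinearity.

For part 2, by compactness we may assume that $M$ is positive. The maximum-entropy law with these marginals then has the form $\prod_xW_{x\pi(x)}/\operatorname{per}W$ for a positive matrix $W$. Rescaling rows and columns makes $W$ doubly stochastic (Sinkhorn, 1964). Then $\operatorname{per}W\ge n!/n^n\ge e^{-n}$ (Egorychev, 1981; Falikman, 1981). Hence
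$$\mathsf H(\pi)=-\sum_{x,y}M_{xy}\log W_{xy}+\log\operatorname{per}W\ge\sum_x\mathsf H(M_x)-n.\qquad\square$$

## B Upper bound on the number of languages

Let $L=\sum\max(\alpha_d,\frac12)\Pi_d$, where the sum is over non-central levels. Let $L^{-1}$ be its inverse on the range of $\Pi$.

Among the $\mathcal H$-valued functions in this range, choose a $1$-net $\mathcal N$ of the ball of radius $\sqrt N$ with
$$\log|\mathcal N|\le q\operatorname{rk}\Pi\cdot\log(3\sqrt N)=N\cdot\mathrm{negl}.$$
For each coloring $\sigma$, fix $\phi(\sigma)\in\mathcal N$ within distance $1$ of $L\sigma$. For $\phi\in\mathcal N$, let $\nu_\phi=\bigotimes_x\nu_{\phi_x}$ and
$$\Psi(\phi)=\sum_xG(\phi_x)+\frac\beta2\langle\phi,(L^{-1}-\mathrm{Id})\phi\rangle .$$
Both terms are nonnegative. Finally, put
$$b=\frac{v(w)-v(0)}{\kappa w^2},\qquad\lambda=\frac\beta2-\frac{\beta^2}4sb,$$
$$\omega(\sigma)=q^{-N}\exp\Big(\lambda\mathcal E(\sigma)+\tfrac12\Psi(\phi(\sigma))+NF^*-\frac{\beta^2}4s\,v(0)N\Big).$$

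**Lemma 5.** *We have $\omega(\sigma)\le e^{O(\delta N)}\nu_{\phi(\sigma)}(\sigma)$ and $\sum_\sigma\omega(\sigma)\le e^{o(N/K)}$.*

*Proof.* Write $\phi=\phi(\sigma)$, $\Psi=\Psi(\phi)$ and $\mathcal E^+=\langle\sigma,(L+B)\sigma\rangle$. By Lemma 1, $\mathcal E(\sigma)\le\mathcal E^++N\cdot\mathrm{negl}$. Completing the square gives
$$\langle\sigma,L\sigma\rangle\le2\langle\phi,\sigma\rangle-\langle\phi,L^{-1}\phi\rangle+2.$$
By the definition of $G$, it follows that
$$q^{-N}e^{\frac\beta2\mathcal E^+}\le\nu_\phi(\sigma)\exp\Big(-NF^*-\Psi+\frac\beta2\langle\sigma,B\sigma\rangle+\beta\Big).$$
Also $\mathcal E^+=\langle\phi,L^{-1}\phi\rangle+O(\delta N)=\|\phi\|^2+O(\Psi+\delta N)$, and $s=O(1/K)$. Therefore
$$\omega(\sigma)\le\nu_\phi(\sigma)\exp\Big(-\frac\Psi3-\frac{\beta^2}4s\sum_x\big(v(0)+b|\phi_x|^2\big)+\frac\beta2\langle\sigma,B\sigma\rangle+o(N/K)\Big).\tag{8}$$
This gives the first claim.

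Now fix $\phi$ and write $\sigma=m+\xi$, where $m_x=m(\phi_x)$. We have $B\phi=0$ and $\|m-\phi\|^2\le2\Psi/\beta$. So $\langle m,Bm\rangle=O(\delta\Psi)$ and $\|Bm\|^2=O(\delta^2\Psi)$, and
$$\frac\beta2\langle\sigma,B\sigma\rangle=O(\delta\Psi)+\beta\langle Bm,\xi\rangle+\beta Q.$$
Apply Hölder's inequality with exponents $1/\delta$ and $1/(1-\delta)$. Bound the linear term by Hoeffding's lemma and the quadratic term by Lemma 3. Since $2\operatorname{tr}(V_xV_y)\le\operatorname{tr}V_x^2+\operatorname{tr}V_y^2$, we obtain
$$\log\mathbb E_{\nu_\phi}e^{\frac\beta2\langle\sigma,B\sigma\rangle}\le O(\delta\Psi)+\frac{\beta^2}4s\sum_x\operatorname{tr}V(\phi_x)^2+o(N/K).$$
The function $\operatorname{tr}V(\cdot)^2-v(0)-b|\cdot|^2$ vanishes on $\mathcal Z$. By (4), for every $\zeta>0$, the sum over $\sigma$ of the right side of (8) is at most
$$\exp\big(-(\tfrac13-o(1))\Psi+O(\zeta N/K)+o(N/K)\big).$$
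Sum over $\phi\in\mathcal N$ and let $\zeta\to0$. $\square$

Next we account for bijectivity. We claim that, for all colorings $g_{r+1},\dots,g_K$,
$$\sum_{g_1,\dots,g_r:\ g\text{ bijective}}\ \prod_{i\le r}\omega(g_i)\le e^{-N+o(N)}.\tag{9}$$
By Lemma 5, the left side is at most $e^{O(r\delta N)}|\mathcal N|^r=e^{o(N)}$ times the largest permanent of a matrix of the form
$$M_{xf}=\prod_{i\le r}\nu_{\phi^i_x}(f_i)\prod_{i>r}\mathbf 1(g_i(x)=f_i),\qquad\phi^1,\dots,\phi^r\in\mathcal N.$$
The rows of $M$ are probability vectors.

Fix $\zeta>0$. All but $\zeta N$ sites $x$ satisfy $\sum_{i\le r}|\phi_x^i|^2\le r/\zeta$. At such a site, at least half of the indices have $|\phi_x^i|^2\le2/\zeta$. The entries of that row are therefore at most $(1-c_\zeta)^{r/2}=o(1)$, for some $c_\zeta>0$. The numbers $(k!)^{1/k}/k$ are at most $1$ and tend to $1/e$. So Lemma 4 gives $\operatorname{per}M\le e^{-(1-\zeta-o(1))N}$, which proves (9).

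Define
$$\Xi(\ell)=\lambda\kappa KN\,(S_\epsilon(\ell)-t)+\tfrac12\sum_i\Psi(\phi(g_i)).$$
By (1), (3) and the identity $v(0)+b\kappa t=\bar v$,
$$\prod_i\omega(g_i)=N^{-N}e^{\Lambda+\Xi(\ell)}.$$
Sum this over all languages, using (9) for the first $r$ features and Lemma 5 for the rest. Since $N!\ge N^Ne^{-N}$, a uniformly random language satisfies
$$\mathbb E\,e^{\Xi(\ell)}\le e^{-\Lambda+o(N)}.\tag{10}$$
As $\Xi\ge0$ whenever $S_\epsilon\ge t$, this proves the upper bound in Theorem 1.

## C Lower bound on the number of languages

We construct a random language with high score and high entropy. All but $r$ features are drawn independently, and the remaining $r$ are used to make the decoder bijective.

**Lemma 6.** *Let $j$ be a position, and let $a=0$ or $a=w+O(1/K)$. There is a random coloring $\sigma$ with the following properties.*

1. *$\mathbb E\sigma_x=a\mathbf e_{x_j}$ and $\operatorname{Cov}(\sigma)\preceq2\,\mathrm{Id}$. Its law is invariant under the isometries acting on the other $K-1$ positions.*
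2. *$\mathsf H(\sigma)\ge N\big(\log q-D(a)-\frac{\beta^2}4s\,v(a)\big)-o(N/K)$.*
3. *For each fixed $\eta>0$, $\langle\sigma,B\sigma\rangle\ge\beta s\,v(a)N-\eta N/K$ except with negligible probability.*

*Proof.* For $a_0\in[0,1)$, let $\nu$ be the product measure with means $a_0\mathbf e_{x_j}$, and let $\mu\propto e^{\beta Q}\nu$. The measure $\mu$ has the stated invariance. It is also invariant under applying one permutation to both the colors and the symbols at position $j$. Hence its mean is $a'\mathbf e_{x_j}$, for a number $a'$ that depends continuously on $a_0$.

Since $B$ vanishes on level one, Lemma 3 gives $a'=a_0+O(1/K)$. If $a_0=0$, then $a'=0$ by color symmetry. So in both cases we can choose $a_0=a+O(1/K)$ with $a'=a$. This proves part 1.

By Lemma 1(3), $\Sigma=s\,v(a)N+o(N/K)$. By Lemma 3,
$$\mathrm{KL}(\mu\|\nu)=\beta\,\mathbb E_\mu Q-\log\mathbb E_\nu e^{\beta Q}=\frac{\beta^2}4\Sigma+o(N/K).$$
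Gibbs' inequality at each site gives $\mathbb E_\mu\log(q^N\nu(\sigma))\le ND(a)$. Adding these two estimates proves part 2.

Finally, $\langle\sigma,B\sigma\rangle=2Q$. For fixed $y>0$, Lemma 3 gives
$$\log\mathbb E_\mu e^{-y(Q-\beta\Sigma/2)}=y^2\Sigma/4+o(N/K).$$
Markov's inequality with small $y$ proves part 3. $\square$

Fix $\eta>0$, let $k=\lceil\theta K\rceil$, and define $a>0$ by
$$\kappa ka^2=\kappa Kt-\beta sK\bar v+2\eta.\tag{11}$$
Then $a=w+O(1/K)$. Put $a_i=a$ for $i\le k$ and $a_i=0$ for $i>k$. Note that $r<k$.

For $i>r$, draw $\sigma^i$ independently from Lemma 6, with position $i$ and parameter $a_i$. Define the row-stochastic matrix
$$M_{xf}=\prod_{i\le r}\Big(a\mathbf 1(x_i=f_i)+\frac{1-a}q\Big)\prod_{i>r}\mathbf 1(\sigma^i(x)=f_i).$$

**Column sums.** Let $\Gamma=\sum_f|\sum_xM_{xf}-1|$. We show that $\mathbb E\Gamma=N\cdot\mathrm{negl}$. By independence,
$$\mathbb E\sum_f\Big(\sum_xM_{xf}\Big)^2=\sum_{x,y}\prod_i\big(T^i_{xy}+C^i_{xy}\big),\qquad T^i_{xy}=\frac1q+a_i^2\,\mathbf e_{x_i}\cdot\mathbf e_{y_i}.$$
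Here $C^i_{xy}=\operatorname{tr}\operatorname{Cov}(\sigma^i_x,\sigma^i_y)$ for $i>r$, and $C^i=0$ for $i\le r$. Each factor is a probability. The numbers $T^i_{xy}$ lie in $[c_1,1-c_1]$ for a constant $c_1>0$, and $\sum_{x,y}\prod_iT^i_{xy}=N$.

Let $d=d_H(x,y)$. The pairs with $n_d<e^{\sqrt r}$ contribute at most
$$N(K+1)e^{\sqrt r}(1-c_1)^r=N\cdot\mathrm{negl}.$$
For the other pairs we use Lemma 6(1). Each row of $C^i$ has Euclidean norm at most $2q$. By invariance, the value $C^i_{xy}$ occurs at least $n_d/(qK)$ times in its row. So $C^i_{xy}$ is negligible, and these pairs contribute at most $N(1+\mathrm{negl})$.

The column sums add up to $N$, so $\mathbb E\sum_f(\sum_xM_{xf}-1)^2=N\cdot\mathrm{negl}$. The claim follows by the Cauchy–Schwarz inequality.

**Making the decoder bijective.** The sizes of the fibers of $x\mapsto(\sigma^i(x))_{i>r}$ differ from $q^r$ by at most $\Gamma$ in total. Change this map at no more than $\Gamma$ sites so that all fibers have size $q^r$. Call the result $(g_i)_{i>r}$.

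Let $M'$ be defined like $M$, with $g_i$ in place of $\sigma^i$. It consists of square blocks, one for each fiber, and its column sums differ from $1$ by $O(\Gamma)$ in total. In each block, scale down the columns whose sum exceeds $1$, and move the removed mass within its rows to the deficient columns. This gives a doubly stochastic matrix $M''$, determined by $(g_i)_{i>r}$, with $\sum_{x,f}|M''_{xf}-M'_{xf}|=O(\Gamma)$.

Apply Lemma 4(2) independently in each block. The result is a random bijection $g$ whose last $K-r$ coordinates are the given $g_i$.

**Score.** Let $\tau^i_x=a_i\mathbf e_{x_i}$. We claim that $\mathbb E\|\Pi g_i-\tau^i\|^2=N\cdot\mathrm{negl}$ for every $i$.

For $i>r$, this follows from $\operatorname{Cov}(\sigma^i)\preceq2\,\mathrm{Id}$, the bound on $\operatorname{rk}\Pi$, and $\|g_i-\sigma^i\|^2=O(\Gamma)$. For $i\le r$, condition on the last $K-r$ coordinates. The conditional mean of $g_i$ is within squared distance $O(\Gamma)$ of $\tau^i$. Its conditional covariance has norm at most $q^r$, because the blocks are independent. The claim follows, since $q^r\operatorname{rk}\Pi=N\cdot\mathrm{negl}$.

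The first $r$ features contribute $O(r\delta N)=o(N)$ to $\sum_i\langle g_i,Bg_i\rangle$. By Markov's inequality, Lemma 1(3), Lemma 6(3) and (11), except with negligible probability,
$$\sum_i\mathcal E(g_i)\ge\kappa ka^2N+\beta sK\bar vN-\eta N-o(N)\ge\kappa KNt .$$
So the language $g^{-1}$ has score at least $t$, except with negligible probability.

**Entropy.** By Fano's inequality, if two variables with at most $N$ values differ with probability $p$, then the conditional entropy of one given the other is at most $h_2(p)+p\log N$. Here $h_2$ is the binary entropy.

Apply this at each site, and use concavity and $\mathbb E\Gamma=N\cdot\mathrm{negl}$. Passing from $(\sigma^i)_{i>r}$ to $(g_i)_{i>r}$ loses $o(N)$ entropy. Likewise, the expected sum of the row entropies of $M''$ is within $o(N)$ of that of $M'$, which is $rN(\log q-D(a))$. The chain rule, Lemma 6(2) and Lemma 4(2) now give
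$$\mathsf H(g)\ge KN\log q-N-kND(a)-\frac{\beta^2}4s\bar vKN-o(N).$$

By Lemma 2, $D(a)=F^*+\frac\beta2\kappa a^2+O(K^{-2})$. Also $kF^*=KF^*$, since either $k=K$ or $F^*=0$. Hence (3) and (11) give
$$kD(a)=KI(t)-\frac{\beta^2}2sK\bar v+\beta\eta+o(1).$$
It follows that $\mathsf H(g)\ge\log N!-\Lambda-\beta\eta N-o(N)$. On the other hand,
$$\mathsf H(g)\le\log2+\log\#\{\ell:S_\epsilon(\ell)\ge t\}+\mathrm{negl}\cdot\log N!.$$
Since $\eta$ is arbitrary, $\mathbb P(S_\epsilon\ge t)\ge e^{-\Lambda-o(N)}$. This completes the proof of Theorem 1. $\square$

## D Structure of typical languages

A *pattern* is a function $x\mapsto w\mathbf e_{\pi(x_j)}$, where $j$ is a position and $\pi$ is a permutation of $[q]$. If $0\in\mathcal Z$, the zero function is also a pattern.

**Lemma 7.** *Let $Y:\Omega\to\mathcal H$ lie in level one, and suppose that $\mathbb E\operatorname{dist}(Y(X),\mathcal Z)^2\le\zeta\le1$. Then $\mathbb E|Y(X)-\tau(X)|^2=O(\sqrt\zeta)$ for some pattern $\tau$.*

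*Proof.* We may assume that $\zeta$ is small. A sum of two elements of $\mathcal Z$ determines the unordered pair of summands; recall here that $0\notin\mathcal Z$ when $q=2$.

Split the positions into two groups, and write $Y=Y'+Y''$ accordingly. Take two independent samples of each group. For $m,n\in\{1,2\}$, let $Y_{mn}=Y'_m+Y''_n$, and let $\psi_{mn}$ be a nearest point of $\mathcal Z$.

Fix a small constant $\Delta>0$. Outside an event of probability $O(\zeta)$, all four distances $|Y_{mn}-\psi_{mn}|$ are at most $\Delta$. Then $\psi_{11}+\psi_{22}=\psi_{12}+\psi_{21}$, so $\psi_{11}$ equals $\psi_{21}$ or $\psi_{12}$. Hence $|Y_1'-Y_2'|\le2\Delta$ or $|Y_1''-Y_2''|\le2\Delta$.

These two events are independent. So one of them, say the first, fails with probability $O(\sqrt\zeta)$. Then $\mathbb P(\psi_{11}\ne\psi_{21})=O(\sqrt\zeta)$, and
$$2\,\mathbb E|Y'|^2=\mathbb E|Y_{11}-Y_{21}|^2=O(\sqrt\zeta).$$

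Thus, in every split, one side has variance at most $C\sqrt\zeta$. Take the first $j$ for which positions $1,\dots,j$ together exceed this bound, or $j=K$ if there is none. The positions other than $j$ have total variance at most $2C\sqrt\zeta$.

The summand of $Y$ at position $j$ takes $q$ values, which sum to zero and lie within $O(\zeta^{1/4})$ of $\mathcal Z$. Their nearest points in $\mathcal Z$ therefore also sum to zero. The only linear relation among the $\mathbf e_c$ is $\sum_c\mathbf e_c=0$, so these points form a pattern. $\square$

*Proof of Theorem 2.* Fix a small $\eta_1>0$.

**Each feature is close to a pattern.** Suppose that $\phi=\phi(g_i)$ satisfies $\Psi(\phi)\le\zeta\gamma N$. By Lemma 1(1), $L^{-1}-\mathrm{Id}$ is at least $\gamma/2$ on each non-central level other than level one. Hence $\|\phi-\Pi_1\phi\|^2=O(\zeta N)$. By (4), $\frac1N\sum_x\operatorname{dist}(\phi_x,\mathcal Z)^2$ is bounded by a quantity that tends to $0$ with $\zeta$.

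Apply Lemma 7 to $\Pi_1\phi$, and note that $\Pi g_i-\tau=L^{-1}(Lg_i-\tau)$ for every pattern $\tau$. If $\zeta=\zeta(\eta_1)\le1$ is small enough, we obtain a pattern $\tau^i$ with
$$\|\phi(g_i)-\tau^i\|\le\eta_1\sqrt N,\qquad\|\Pi g_i-\tau^i\|\le\eta_1\sqrt N.\tag{12}$$
Call such a feature *regular*.

By (10), the lower bound of Appendix C and Markov's inequality,
$$\mathbb P\big(\Xi>\eta_1\zeta N/2\ \big|\ S_\epsilon\ge t\big)\le e^{-\eta_1\zeta N/2+o(N)}.$$
Outside this event, $S_\epsilon=t+O(1/K)$, and at most $\eta_1/\gamma=\eta_1\min(K,1/\epsilon)$ features are irregular.

**Different features use different positions.** Suppose that $g_{K-1}$ and $g_K$ satisfy (12) with nonzero patterns at the same position, given by permutations $\pi$ and $\pi'$. Since $g$ is a bijection, $\pi^{-1}(g_{K-1}(x))=\pi'^{-1}(g_K(x))$ at exactly $N/q$ sites.

Let $\phi,\phi'\in\mathcal N$ be within $\eta_1\sqrt N$ of these two patterns. Under $\nu_\phi\otimes\nu_{\phi'}$, the number of such sites is a sum of independent indicators with mean $N(1/q+\kappa w^2+O(\eta_1))$. By Hoeffding's inequality, it equals $N/q$ with probability at most $e^{-c_2N}$, for a constant $c_2>0$.

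By the first bound of Lemma 5, the sum of $\omega(g_{K-1})\omega(g_K)$ over all such pairs of colorings is at most $e^{-c_2N+o(N)}$. The derivation of (10), restricted to this event, therefore gains a factor $e^{-c_2N}$. So the event has conditional probability at most $e^{-c_2N+o(N)}$ given $S_\epsilon\ge t$. By symmetry and a union bound, we may exclude it for all pairs of features.

**The template.** The nonzero patterns of regular features now use distinct positions, so they extend to a compositional decoder $g^0$. Let $\mathcal R$ consist of all features except the regular ones with zero pattern. If $t>w_q^2$, there is no zero pattern, and $\mathcal R$ contains all features.

By (12) and Lemma 1, a regular feature has $\mathcal E(g_i)=\|\tau^i\|^2+O(\eta_1N)$. Since $\Pi$ does not depend on the noise level, this holds for every noise level $\epsilon'$. Irregular features have $\mathcal E(g_i)=O(N)$. Hence
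$$S_{\epsilon'}(\ell)=w^2|\mathcal R|/K+O(\eta_1)\qquad\text{for all }\epsilon'\in[0,\kappa].\tag{13}$$
Taking $\epsilon'=\epsilon$ gives $|\mathcal R|=\theta K+O(\eta_1K)$.

Finally, let $|P|\le K/3$. Conditional expectation given $X_P$ is an orthogonal projection whose range lies in levels at most $K/3$, and hence in the range of $\Pi$. So (12) gives
$$\mathbb E\,\big|\mathbb E[\mathbf e_{g_i(X)}-\tau^i_X\mid X_P]\big|^2\le\eta_1^2 .$$
The template satisfies $\mathbb E[\mathbf e_{\tilde g_i(X)}\mid X]=\tau^i_X$. Thus every regular feature follows the template within $\sqrt q\,\eta_1$. Choosing $\eta_1$ small in terms of $\eta$ finishes the proof. $\square$

*Proof of Corollary 3.* The first limit follows from (13).

In the template, a feature in $\mathcal R$ has mutual information $D(w)$ with its own position, and the best guess from that position errs with probability $\kappa(1-w)$. For every other pair of a feature and a position, these numbers are $0$ and $\kappa$. Both quantities are continuous in the joint law. So they hold for all regular features, up to an error that vanishes with $\eta_1$.

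There are at most $\eta_1K$ irregular features, and they change $\mathrm{conf}/(KN)$ by at most $\eta_1$. The symbols $X_j$ are independent, so the mutual informations of one feature with all positions sum to at most $\log q$. The irregular features therefore change $\mathrm{pos}$ by $O(\eta_1)$. Letting $\eta_1\to0$ gives the two remaining limits. $\square$
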